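\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde g}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
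\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Eigenvalues and exponential profiles of matrix products:\\
Infinitely divisible laws in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jalowy, Kabluchko and Marynych obtained the free multiplicative Poisson law from the zeros of the expected characteristic polynomial of a product of random rank-one perturbations of the identity. We ask where the zeros lie when the expectation is not taken.

We answer this for products of independent Haar unitary conjugates of arbitrary, possibly non-normal, matrices. The factors are assumed to be uniformly bounded and close to the identity in normalized Hilbert--Schmidt norm, to have bounded total drift and variance, and not to be asymptotically unitary. Each factor has a profile, a function of three real variables. If the sum of the profiles converges, then the empirical eigenvalue distribution converges in probability, and its Cauchy transform is found by inverting an explicit gradient map. Apart from at most one atom, the limit charges no rectifiable curve. Gaussian and Poisson factors, and their mixtures, are covered by one formula.
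\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider the product $M_n$ of $c\sim\gamma n$ matrices $I+(\mu-1)u_iu_i^*$, where $\mu\ge0$, $\mu\ne1$, and the $u_i$ are independent uniform unit vectors. At the end of Section~5.1 of \cite{JKM2}, Jalowy, Kabluchko and Marynych observe that
\begin{equation}\label{eq:mean}
\E\det(x-M_n)=\sum_{l=0}^n(-1)^{n-l}\binom nl\Big(\mu+(1-\mu)\frac ln\Big)^{c}x^l .
\end{equation}
This polynomial is real-rooted, and the method of exponential profiles \cite{JKM1} identifies its limiting zero distribution as a free multiplicative Poisson law. The matrix $M_n$, however, is not normal. Where are its own eigenvalues, and is there a profile that describes them?

We show that there is, and that it has three real variables instead of one. The answer is not tied to rank-one factors. It holds for triangular arrays of unitarily invariant factors satisfying (A1)--(A3) below, and can be read as a L\'evy--Khintchine formula for eigenvalues in the plane. Unitary invariance means that the $u_i$ above are taken in $\C^n$. In \cite{JKM2} they are real. This does not affect \eqref{eq:mean}, but our theorems do not cover the real case.

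Limit theorems for arrays under the convolution $\boxtimes$ on the half-line and the circle are classical, see \cite{BV,BW}. For complex eigenvalues, the closest results concern Gaussian limits. The Brown measure of free multiplicative Brownian motion was computed by Driver, Hall and Kemp \cite{DHK}, and its elliptic deformations by Hall and Ho \cite{HH}. Brailovskaya, Cook, Kemp and Parraud \cite{BCKP} proved that the eigenvalues of Brownian motions on $\mathrm{GL}(n,\C)$ converge to these measures. Random walks with bi-invariant steps are treated in \cite{Lima}. For products of hyperplane projections, singular values are studied in \cite{Lee} and Frobenius norms of powers in \cite{DABR}. Multiplication rules for non-Hermitian matrices also appear in the physics literature \cite{BJN,BP}.

\section{Eigenvalues and planar profiles}

\subsection{Definitions}
For an $n\times n$ matrix write $\tr=\frac1n\Tr$ and $\|B\|_2^2=\tr B^*B$. The operator norm is $\|B\|$ and the singular values are $s_1(B)\ge s_2(B)\ge\cdots$, with $s_l=0$ for $l>n$.

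For every $n$, let $D_1,\dots,D_c$ be deterministic complex $n\times n$ matrices. They, and $c$, depend on $n$. With independent Haar unitary matrices $V_i$, put
$$
A_i=V_iD_iV_i^*,\qquad M_n=A_1\cdots A_c,\qquad \Delta_i=D_i-I,\qquad \eps_i=|\tr\Delta_i|+\|\Delta_i\|_2^2 .
$$
To a point $p=(a,b,k)\in\R^2\times[0,\infty)$ we attach the complex numbers
$$
\alpha=\tfrac12+a-\ii b,\qquad m=\alpha-1,\qquad\text{so that}\quad 2\partial_\alpha=\partial_a+\ii\partial_b .
$$

\begin{definition}
The \emph{planar profile} of the $i$th factor is the function
$$
\tg_i(p)=\tfrac12\tr\log W_i(p),\qquad W_i(p)=(I-m\Delta_i)^*(I-m\Delta_i)+k^2\Delta_i^*\Delta_i,\qquad k>0 .
$$
\end{definition}

Our standing assumptions, as $n\to\infty$, are the following.
\begin{enumerate}[(A1)]
\item $\max_i\|D_i\|$ and $\sum_i\eps_i$ are bounded, and $\max_i\eps_i\to0$.
\item $\sum_i\tg_i(p)$ converges to some $\tg(p)$ for every $p$ with $k>0$.
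\item $\liminf\sum_i\|D_i^*D_i-I\|_2^2>0$.
\end{enumerate}
Under (A1), condition (A2) always holds along a subsequence, and $\tg$ is real-analytic; see the proof of Lemma~\ref{lem:profile}(i). Condition (A3) excludes asymptotically unitary factors.

In \cite{JKM2} the binomial coefficients contribute an entropy term to the profile. Here is its planar version. Write $(a,k)=r(\cos\psi,\sin\psi)$ with $r\ge0$ and $\psi\in[0,\pi]$. Let $\cP$ be the set of $p$ with $k\geq0$ and $(r,b)\ne(\frac12,0)$. On $\cP$ define $\zeta=\rho+\ii\theta$, $\rho\ge0$, and $g_0$ by
\begin{equation}\label{eq:g0}
r-\ii b=\tfrac12\coth(\zeta/2),\qquad g_0(p)=\log|2\sinh(\zeta/2)|-r\rho-b\theta .
\end{equation}
The angle $\theta$ is determined modulo $2\pi$, and no statement below depends on its choice. We have $\dd g_0=-\rho\,\dd r-\theta\,\dd b$. With $h(\rho)=\rho/\sinh\rho$, this reads
\begin{equation}\label{eq:chi0}
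\nabla g_0=-(\chi_0a,\ \theta,\ \chi_0k),\qquad \chi_0=\frac\rho r=h(\rho)\,|2\sinh(\zeta/2)|^2 .
\end{equation}
The last expression is continuous and positive on $\cP$. Finally, put
$$
g=g_0+\tg,\qquad \chi=\frac{\partial_k\tg}{k},\qquad Z=\eee^{-2\partial_\alpha g},\qquad \cA=\{p\in\cP:\ k>0,\ \chi<\chi_0\},
$$
and let $\cS=\overline{\cA}\setminus\cA$, where the closure is taken in $\cP$. Thus $\cA$ is the region in which $\partial_kg<0$.

\begin{center}
\fbox{\begin{minipage}{0.82\textwidth}
The profiles of the factors add up. If $G$ is the Cauchy transform of the limiting eigenvalue distribution, then $zG(z)$ is the coordinate $\alpha$ of the unique point of $\cS$ at which $\eee^{-2\partial_\alpha g}=z$.
\end{minipage}}
\end{center}

\subsection{Theorems on eigenvalues and profiles}
For a compactly supported probability measure $\nu$ on $\C$, let $U(z)=\int\log|z-x|\,\nu(\dd x)$ be its logarithmic potential and $G=2\partial_zU$ its Cauchy transform.

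\begin{theorem}[Profile implies limiting distribution of eigenvalues]\label{thm:main}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}[(a)]
\item The empirical eigenvalue distribution of $M_n$ converges weakly, in probability, to a compactly supported probability measure $\nu$ that depends only on $\tg$.
\item The functions $\tg$ and $\nabla\tg$ extend continuously from $\cA$ to $\overline\cA$, and $Z$ is injective on $\cS$. If $\cA$ is unbounded, then $Z(p)$ has a limit $z_*\ne0$ as $p\to\infty$ in $\overline\cA$. Put $\C'=\C\setminus\{0,z_*\}$, where $z_*$ is omitted, here and below, if $\cA$ is bounded. Every $z\in\C'$ equals $Z(p)$ for a point $p=p(z)\in\cS$, which depends continuously on $z$. The potential is $C^1$ on $\C'$, and at $p=p(z)$ we have the following
\begin{align}
&\text{Cauchy transform:}& &G(z)=\alpha/z,\label{eq:G}\\
&\text{log-potential:}& &U(z)=g-p\cdot\nabla g+\tfrac12\log|z|.\label{eq:U}
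\end{align}
\item The part of $\cS$ with $k>0$ is the analytic surface $\{\chi=\chi_0\}$, and the Hessian $\nabla^2g$ is invertible there. On the open set $\Omega=\{z\in\C':k(z)>0\}$, the measure $\nu$ has the strictly positive real-analytic density
\begin{equation}\label{eq:density}
-\frac{1}{2\pi|z|^2}\Big(\big[(\nabla^2g)^{-1}\big]_{11}+\big[(\nabla^2g)^{-1}\big]_{22}\Big).
\end{equation}
\item The measure $\nu$ is concentrated on $\overline\Omega\cup\{z_*\}$. Apart from a possible atom at $z_*$, it gives no mass to any rectifiable curve.
\end{enumerate}
\end{theorem}

\begin{remark}
At $k=0$ we have $\eee^{\chi_0a+\ii\theta}=\alpha/(\alpha-1)$, so that
\begin{equation}\label{eq:outside}
Z=\frac{\alpha}{\alpha-1}\,\eee^{-2\partial_\alpha\tg}.
\end{equation}
This is the rule $S(t)=\eee^{\tg'(1+t)}$ for the $S$-transform in \cite[Proposition~5.1]{JKM2}. The one-variable theory thus governs the complement of $\Omega$, and the variable $k$ is needed inside $\Omega$. By (a), the order of the factors is irrelevant. We make no claim about outliers, nor about the mass of $\partial\Omega$ when this set is not a countable union of rectifiable curves.
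\end{remark}

The control of small singular values needed for (a) uses only two factors. It gives a second result.

\begin{theorem}[Two arbitrary factors]\label{thm:two}
Let $A_n,B_n$ be deterministic $n\times n$ matrices of bounded norm that converge in $*$-distribution to non-scalar elements $\mathsf a,\mathsf b$, and let $V_n$ be Haar unitary. Then the empirical eigenvalue distribution of $A_nV_nB_nV_n^*$ converges weakly, in probability, to the Brown measure of the product of $*$-free copies of $\mathsf a$ and $\mathsf b$.
\end{theorem}

Convergence to the Brown measure is known after Gaussian regularization \cite{Sniady}, for bi-invariant matrices under regularity assumptions \cite{GKZ}, and for polynomials in GUE matrices \cite{CKMYZ}. We have not found Theorem~\ref{thm:two} in the literature.

\subsection{Regularized logarithmic potentials}
For a matrix $M$, $z\in\C$ and $\eta>0$, put $Y=z-M$, $Q=(Y^*Y+\eta^2)^{-1}$, $\tilde Q=(YY^*+\eta^2)^{-1}$, and
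\begin{equation}\label{eq:H}
S_M(z,\eta)=\frac12\tr\log(Y^*Y+\eta^2)=\frac1{2n}\log\det\cH,\quad
\cH=\begin{pmatrix}\eta&-Y\\Y^*&\eta\end{pmatrix},\quad
\cH^{-1}=\begin{pmatrix}\eta\tilde Q&\tilde QY\\-QY^*&\eta Q\end{pmatrix}.
\end{equation}
Then $\partial_\eta S_M=\eta\tr Q$ and $2\partial_zS_M=\tr QY^*$. Since $\|\cH^{-1}\|\le1/\eta$, every derivative of $S_M$ of positive order is bounded in terms of $\eta$ alone. The function $S_M(\cdot,0)$ is the logarithmic potential of the eigenvalue distribution of $M$. The \emph{partial trace} of a $2\times2$ block matrix is obtained by applying $\tr$ to each block.

\section{Overview of the examples and of the proof}

Table~\ref{tab} lists the profiles treated in Section~\ref{sec:examples}. Mixing different kinds of factors adds the corresponding rows.

\begin{table}[h]\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
Factors & Profile $\tg$ & Distribution $\nu$\\\hline
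$\gamma n$ copies of $I+(\mu-1)uu^*$ & $\frac\gamma2\log\big(|1+(1-\mu)m|^2+(1-\mu)^2k^2\big)$ & Theorem~\ref{thm:poisson}\\\hline
positive semidefinite & L\'evy--Khintchine integral \eqref{eq:LK} & Theorem~\ref{thm:ID}\\\hline
close to $I$ in norm & $\frac s2k^2-\Re(\lambda_1m+\frac12\lambda_2m^2)$ & Gaussian case\\\hline
$\gamma n$ transvections & $\frac\gamma2\log(1+t^2k^2)$ & lima bean domain\\\hline
\end{tabular}
\vspace{2mm}
\caption{Some factors and their planar profiles.}\label{tab}
\end{table}

The proof has three steps. First, we show that $S_{M_n}$ converges to the solution of a Hamilton--Jacobi equation with Hamiltonian $\tg$. The use of such equations for Brown measures is due to Driver, Hall and Kemp \cite{DHK}. The general case is solvable because every factor produces a function of the same three commuting integrals on the hyperbolic plane times a circle.

Second, we remove the regularization. A low-rank rotation of one factor does not change the law of the determinant, and this bounds the logarithmic gradient of the determinant. The passage from the gradient to the resolvent is in the spirit of the use of derivations against zero divisors in \cite{MSW}.

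Third, we let $\eta\downarrow0$ in the solution. Here $\nabla\tg$ contracts hyperbolic distances while $-\nabla g_0$ expands them, which makes $Z$ injective. The contraction estimate \eqref{eq:ward} is a planar analogue of one used by Biane \cite{Biane}.

\section{Inequalities for profiles}

A prime on a function of $p$ denotes its value at a second point $p'$. For a real symmetric $3\times3$ matrix $E$, at a given point $p$, set
$$
\Lambda(E)=\begin{pmatrix}E_{11}+E_{22}&E_{13}+\ii E_{23}\\E_{13}-\ii E_{23}&E_{33}+\chi\end{pmatrix}.
$$

\begin{lemma}\label{lem:profile}
The following hold in the region $k>0$.
\begin{enumerate}[(i)]
\item The function $\tg_i$ and each of its derivatives are $O(\eps_i)$, locally uniformly. The limit $\tg$ is real-analytic, and {\rm(A2)} holds with all derivatives. Moreover, $\chi=\lim\sum_i\tr W_i^{-1}\Delta_i^*\Delta_i$ is nonnegative and nonincreasing in $k$.
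\item For all $p,p'$,
\begin{gather}
|\nabla\tg-\nabla\tg'|\le\sqrt{\chi\chi'}\,|p-p'|,\label{eq:ward}\\
\tg'\le\tg+\nabla\tg\cdot(p'-p)+\tfrac12\chi|p-p'|^2.\label{eq:concave}
\end{gather}
\item For $p,p'$ in a bounded set, and some $\delta>0$ depending on this set,
\begin{equation}\label{eq:strict}
(\nabla\tg-\nabla\tg')\cdot(p-p')\le\frac{\chi+\chi'}2|p-p'|^2-\delta\liminf_{n\to\infty}\sum_i\|W_i-W_i'\|_2^2 .
\end{equation}
If $(r,b)=(r',b')$, then $W_i-W_i'=(a-a')(I-D_i^*D_i)$.
\item The matrix $\Lambda(\nabla^2\tg)$ is positive semidefinite and has trace at most $2\chi$. In particular,
$0\le(\partial_a^2+\partial_b^2)\tg\le-k\,\partial_k\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From $x=(I-m\Delta_i)x+m\Delta_ix$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Wlower}
W_i=I-m\Delta_i-\bar m\Delta_i^*+(|m|^2+k^2)\Delta_i^*\Delta_i\ \ge\ \frac{k^2}{|m|^2+k^2}\,I .
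\end{equation}
So the Hermitian part of $W_i$ stays uniformly positive for $(a,b,k)$ in a fixed complex neighbourhood of a given point. There $\tr\log W_i=\tr(W_i-I)+O(\|W_i-I\|_2^2)=O(\eps_i)$. Cauchy's estimates and Vitali's theorem give the claims.

(iii) and \eqref{eq:concave}. By \eqref{eq:Wlower}, $W_i$ is quadratic in $p$ with quadratic part $|p|^2\Delta_i^*\Delta_i$. Hence
$$
\lim\sum_i\tfrac12\tr W_i^{-1}(W_i'-W_i)=\nabla\tg\cdot(p'-p)+\tfrac12\chi|p-p'|^2 .
$$
Concavity of $\log\det$ gives \eqref{eq:concave}. Now add the same identity with $p,p'$ exchanged. With $E=W_i'-W_i$, the $i$th term on the left becomes $\frac12\tr W_i^{-1}E(W_i')^{-1}E\ge\|E\|_2^2/(2\|W_i\|\|W_i'\|)$. This is \eqref{eq:strict}. The last claim of (iii) follows from $|m|^2+k^2=r^2+b^2-a+\frac14$.

For \eqref{eq:ward} and (iv) it suffices to treat a single $\tg_i$, by linearity and the Cauchy--Schwarz inequality. By continuity we may take $\Delta_i$ invertible. Then $\tg_i(p)$ differs by a constant from $S_M(m,k)$ with $M=\Delta_i^{-1}$, and $\chi=\tr Q=\tr\tilde Q$ in the notation \eqref{eq:H}.

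The partial trace of $\cH^{-1}-(\cH')^{-1}=\cH^{-1}(\cH'-\cH)(\cH')^{-1}$ has norm $|\nabla\tg_i-\nabla\tg_i'|$. The matrix $\cH'-\cH$ is $|p-p'|$ times a unitary. Also $(\cH\cH^*)^{-1}=(\cH^*\cH)^{-1}=\diag(\tilde Q,Q)$ has partial trace $\chi I_2$. The Cauchy--Schwarz inequality gives \eqref{eq:ward}.

Finally, the diagonal entries of $\Lambda(\nabla^2\tg_i)$ are $2k^2\tr Q\tilde Q$ and $2\tr Q^2Y^*Y$, and its off-diagonal entries have modulus $2k|\tr Q^2Y^*|$. Up to a phase, this is twice the Gram matrix of $k\tilde Q^{1/2}Q^{1/2}$ and $\tilde Q^{1/2}YQ^{1/2}$. The bound on the trace follows from $\tr Q\tilde Q\le\tr Q^2$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $p,p'\in\cP$, with any choices of $\theta,\theta'$. If $\zeta\ne\zeta'$, then
$$
|\nabla g_0-\nabla g_0'|>\sqrt{\chi_0\chi_0'}\,|p-p'| .
$$
For $k>0$, the matrix $-\nabla^2g_0$ has the eigenvalue $\chi_0$ with eigenvector $e_\psi=(-\sin\psi,0,\cos\psi)$. Its other eigenvalues are $\pm\chi_0/h(\rho)$.
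\end{lemma}

\begin{proof}
We have $-\nabla g_0=(\rho\cos\psi,\theta,\rho\sin\psi)$ and $\rho=\chi_0r$. So the terms containing $\psi-\psi'$ cancel in the difference $|\nabla g_0-\nabla g_0'|^2-\chi_0\chi_0'|p-p'|^2$. By \eqref{eq:g0} and \eqref{eq:chi0}, what remains is
$$
(\rho-\rho')^2+(\theta-\theta')^2-4h(\rho)h(\rho')\Big(\sinh^2\frac{\rho-\rho'}2+\sin^2\frac{\theta-\theta'}2\Big).
$$
The function $\log h$ is even and strictly concave, so $h(\rho)h(\rho')<h(\frac{\rho-\rho'}2)^2$ for $\rho\ne\rho'$. Together with $h\le1$ and $|\sin x|<|x|$ for $x\neq0$, this proves the inequality.

The function $g_0$ is radial in $(a,k)$, which gives the eigenvalue $\rho/r$. It is harmonic in $(r,b)$, which gives the eigenvalues $\pm|\dd\zeta/\dd(r-\ii b)|=\pm|2\sinh(\zeta/2)|^2$.
\end{proof}

\section{Convergence of the regularized potentials}

\subsection{Norms and concentration}

\begin{lemma}\label{lem:norm}
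Uniformly over all products $M$ of consecutive factors $A_i$, we have $\E\|M\|^{2\vartheta n}\le C^n$ for some $\vartheta>0$. The variances of $\tr M$, $\tr M^*M$, $S_M$ and $\nabla S_M$ are $O(n^{-2})$, locally uniformly in $z\in\C$ and $\eta>0$.
\end{lemma}

\begin{proof}
Let $E_i=D_i^*D_i-I$ and choose $\vartheta$ with $\vartheta\|E_i\|\le\frac12$. For a fixed unit vector $x$, unitary invariance shows that $\|Mx\|^2$ has the law of $\prod(1+v_i^*E_iv_i)$, with independent uniform unit vectors $v_i$. Write $v_i$ as the direction of a standard complex Gaussian vector and apply Jensen's inequality to its squared length. This gives
$$
\E\,\eee^{\vartheta nv_i^*E_iv_i}\le\det(I-\vartheta E_i)^{-1}\le\eee^{Cn\eps_i}.
$$
Thus $\E\|Mx\|^{2\vartheta n}\le C^n$. Summing over a $\frac12$-net with at most $5^{2n}$ points proves the first claim.

Products of Haar measures on $\mathrm U(n)$ satisfy $\operatorname{Var}F\le\frac Cn\E|\nabla F|^2$ for the unnormalized Hilbert--Schmidt metric, by the logarithmic Sobolev inequality \cite[Chapter~5]{Meckes}. Replacing $V_i$ by $\eee^{\Xi}V_i$ changes $M$, to first order, by $M'[\Xi,A_i-I]M''$, where $M',M''$ are subproducts. So for each listed function, the gradient in $V_i$ is at most $n^{-1/2}\|\Delta_i\|_2$ times a polynomial in $\|M'\|,\|M''\|$. Now use $\sum\eps_i\le C$.
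\end{proof}

\subsection{The effect of one factor}
Write $z=y\eee^{\ii\phi}$ with $y>0$, and $\Sigma=S_M-\frac12\log y$. Define a point $p=p[\Sigma]$, depending on $(z,\eta)$, by
\begin{equation}\label{eq:integrals}
a=\eta\partial_\eta\Sigma+y\partial_y\Sigma,\qquad b=\partial_\phi\Sigma,\qquad r^2=y^2\big((\partial_\eta\Sigma)^2+(\partial_y\Sigma)^2\big),\qquad k^2=r^2-a^2 .
\end{equation}
Let $q=\tr Q$ and $N=\tr M^*\tilde QM$. Substituting $M=z-Y$ gives $N=(y^2-\eta^2)q-2y\partial_y\Sigma$, and then
\begin{equation}\label{eq:identities}
m=\tr QY^*M,\qquad k^2=\eta^2qN,\qquad y\partial_\eta\Sigma-\eta\partial_y\Sigma=\frac{\eta}{2y}\big(N+(y^2+\eta^2)q\big)\ge0 .
\end{equation}

\begin{lemma}\label{lem:step}
For deterministic $M$, we have $\tg_i(p[\Sigma])=O(\eps_i)$ and
$$
\E S_{MA_i}-S_M=\tg_i(p[\Sigma])+O\big(\eps_i^{3/2}+n^{-2}\eps_i\big).
$$
The constants are polynomial in $\|M\|$ and locally uniform in $(z,\eta)$.
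\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $|m|^2\le N$. So \eqref{eq:Wlower} gives $W_i\ge\eta^2q/(1+\eta^2q)$, and the first bound follows as in Lemma~\ref{lem:profile}(i). Put
$$
\cD=\begin{pmatrix}0&A_i-I\\I-A_i^*&0\end{pmatrix},\qquad \mathcal L=\diag(M,I),\qquad \cK=\mathcal L^*\cH^{-1}\mathcal L,\qquad
\cK_0=\begin{pmatrix}\eta N&\bar m\\-m&\eta q\end{pmatrix}\otimes I .
$$
Replacing $M$ by $MA_i$ adds $\mathcal L\cD\mathcal L^*$ to $\cH$. Hence $S_{MA_i}-S_M=\frac1{2n}\log\det(I+\cD\cK)$. The matrix $\cK_0$ is the partial trace of $\cK$, tensored with $I$. The two upper blocks of $I+\cD\cK_0$ commute, so $\det(I+\cD\cK_0)=\det W_i$. It remains to compare $\cK$ with $\cK_0$. Let $\cX=\cK-\cK_0$ and $\cK_s=\cK_0+s\cX$ for $s\in[0,1]$.

Since $\cH+\cH^*=2\eta$, we have $\Re\langle\cK x,x\rangle\ge\delta\|\cK x\|^2$ with $\delta=\eta/\|\mathcal L\|^2$. This condition is convex in $\cK$, and $\cK_0$ is an average of unitary conjugates of $\cK$. So every $\cK_s$ satisfies it. If $(I+\cD\cK_s)x=w$, pair this equation with $\cK_sx$ and use $\cD^*=-\cD$. We get $\delta\|\cK_sx\|\le\|w\|$, and therefore $\|(I+\cD\cK_s)^{-1}\|\le1+\|\cD\|/\delta$.

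The derivative of $\log|\det(I+\cD\cK_s)|$ is $\Re\Tr\cT_s\cX$, where
\begin{equation}\label{eq:T}
\cT_s=(I+\cD\cK_s)^{-1}\cD=\cT_0-s\,\cT_0\cX\cT_0+s^2\,\cT_0\cX\cT_0\cX\cT_s,\qquad\|\cT_s\|_2=O(\eps_i^{1/2}).
\end{equation}
The blocks of $\cX$ are traceless. The blocks of $\cT_0=\cD-\cD\cK_0\cT_0$ are $V_i$-conjugates of deterministic matrices with normalized trace $O(\eps_i)$. For traceless $X$, Schur's lemma gives
$$
\E\,VBV^*X\,VB'V^*=\frac{n^2\tr B\tr B'-\tr BB'}{n^2-1}\,X,
$$
and consequently $\E\|VBV^*XVB'V^*\|_2^2\le2\|B\|_2^2\|B'\|_2^2\|X\|_2^2$. Thus the three terms in \eqref{eq:T} contribute $0$, $O(\eps_i^2+n^{-2}\eps_i)$ and $O(\eps_i^{3/2})$ to $\frac1n\E\Tr\cT_s\cX$.
\end{proof}

\subsection{Solution by characteristics}
For $p\in\cA$, let $d=r(\chi_0-\chi)>0$ and define $\Phi(p)=(z,\eta)$ by
\begin{equation}\label{eq:Phi}
z=\frac{Z(p)}{\eee^{d\cos\psi}(\cosh d-\sinh d\cos\psi)},\qquad \eta=|z|\sinh d\,\sin\psi .
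\end{equation}

\begin{proposition}\label{prop:HJ}
The map $\Phi$ is a bijection from $\cA$ onto $(\C\setminus\{0\})\times(0,\infty)$. For $\eta>0$, the functions $S_{M_n}(\cdot,\eta)$ converge locally uniformly, in probability, to a smooth function $S(\cdot,\eta)$. At the point $\Phi(p)$,
\begin{equation}\label{eq:solution}
S=g-p\cdot\nabla g+\tfrac12\log|z|,\qquad 2z\partial_zS+\eta\partial_\eta S=\alpha,\qquad 0\le|z|\,\partial_\eta S\le r .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The equation.} Discard factors equal to $I$, and give the partial product $A_1\cdots A_i$ the time $t_i=\sum_{l\le i}\eps_l/\sum_l\eps_l$. The denominator is bounded below by (A3). Let $\Sigma_n(t,\cdot)$ interpolate the functions $\E S_{A_1\cdots A_i}-\frac12\log y$ linearly in $t\in[0,1]$. Interpolate $\sum_{l\le i}\tg_l$ in the same way.

By Lemmas~\ref{lem:profile}(i), \ref{lem:norm} and \ref{lem:step}, both families are locally uniformly Lipschitz in $t$, and all their spatial derivatives are locally bounded. Pass to a subsequence along which they converge, with spatial derivatives, to $\Sigma(t,\cdot)$ and $\tg(t,\cdot)$. Note that $\tg(1,\cdot)=\tg$.

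The numbers $\E\tr A_1\cdots A_i=\prod_{l\le i}\tr D_l$ are bounded away from $0$. By Lemma~\ref{lem:norm}, $q$ and $N$ are then bounded below with high probability. So the random points $p$ in Lemma~\ref{lem:step} concentrate near $p[\Sigma_n(t_i)]$, which stays in a compact subset of $\{k>0\}$. Sum Lemma~\ref{lem:step} over $i$ and approximate $t\mapsto p[\Sigma(t)]$ by step functions. We obtain, in integrated form,
\begin{equation}\label{eq:HJ}
\partial_t\Sigma=(\partial_t\tg)\big(t,p[\Sigma]\big).
\end{equation}
The right-hand side is measurable in $t$ and has locally bounded spatial derivatives. Hence the method of characteristics applies with absolutely continuous curves. Their velocity is minus the derivative of the Hamiltonian in the momentum, evaluated at $\nabla\Sigma$, and Hamilton's equations hold along them.

\emph{The characteristics.} Regard $\eta+\ii y$ as a point of the hyperbolic upper half-plane. As functions of position and momentum, the quantities $a$, $b$ and $r$ in \eqref{eq:integrals} generate the dilations, the rotations of $\phi$, and the unit speed geodesic flow. Dilations are isometries, so these three functions Poisson commute. The Hamiltonian in \eqref{eq:HJ} is a function of them. Thus $p$ is constant along each characteristic.

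In the coordinates $(a,b,r)$, the partial derivatives of $\tg$ are $\partial_a\tg-a\chi$, $\partial_b\tg$ and $r\chi$. Up to time $1$, a characteristic therefore undergoes three commuting motions:
\begin{itemize}
\item it follows the geodesic in the direction $-\nabla\Sigma$ for a length $r\chi$;
\item it is dilated by the factor $\exp(a\chi-\partial_a\tg)$;
\item it is rotated through the angle $-\partial_b\tg$.
\end{itemize}
The same holds up to time $t$, with $\tg(t,\cdot)$ in place of $\tg$. The corresponding $\chi(t,p)$ is nondecreasing in $t$. By \eqref{eq:identities},
$$
\frac{\dd}{\dd t}\,\frac\eta y=-\partial_t\chi\cdot(y\partial_\eta\Sigma-\eta\partial_y\Sigma)\le0 .
$$
So every point with $\eta>0$ at time $1$ can be traced back, inside $\{\eta>0\}$, to a unique initial point.

Describe the initial point by $\phi=\theta$ and by geodesic polar coordinates $(\rho,\psi)$ about $\ii$, that is,
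$$
y=(\cosh\rho-\sinh\rho\cos\psi)^{-1},\qquad\eta=y\sinh\rho\sin\psi .
$$
Then $\Sigma(0)=\frac12\log\frac{|z-1|^2+\eta^2}{y}=\log|2\sinh(\zeta/2)|$. Differentiation gives $r-\ii b=\frac12\coth(\zeta/2)$ and $a=r\cos\psi$. Hence initial points correspond bijectively to points of $\cP\cap\{k>0\}$, and the notation agrees with \eqref{eq:g0}.

The geodesic heads towards $\ii$, so it replaces $\rho$ by $\rho-r\chi=d$. It stays in $\{\eta>0\}$ up to time $1$ exactly when $p\in\cA$. After the dilation and the rotation, the endpoint is \eqref{eq:Phi}. So $\Phi$ is a bijection.

Since $p$ is homogeneous of degree one in the momentum, $\Sigma$ increases along the characteristic by $\tg-p\cdot\nabla\tg$. Its initial value is $g_0-p\cdot\nabla g_0$. This gives the first formula in \eqref{eq:solution}, and the other two are read off from \eqref{eq:integrals}. The result does not depend on the subsequence. Lemma~\ref{lem:norm} and the Lipschitz continuity of $S_M$ in $z$ give convergence in probability.
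\end{proof}

\section{Small singular values}

In this section $A,B$ are deterministic, $V$ is Haar unitary, and $B_V=VBV^*$. We put $Y=z-AB_V$, $R=Y^{-1}$ and
$$
\Gamma=B_VRA-RAB_V=z\big((z-B_VA)^{-1}-R\big).
$$

\subsection{The logarithmic gradient}

\begin{lemma}\label{lem:gradient}
Let $z\ne0$ not be an eigenvalue of $AB$. For $1\le\ell\le n$ and an absolute constant $C$,
$$
\E\sum_{l\le\ell}\log^+s_l(\Gamma)\le C\ell\log(\eee n/\ell).
$$
\end{lemma}

\begin{proof}
The function $F(V)=\det Y$ is real-analytic and $F(I)\ne0$, so $\log|F|$ is integrable. For unitary $w$,
\begin{equation}\label{eq:lowrank}
F(wV)\det w=\det\big(Y+z(w-I)-A(w-I)B_V\big).
\end{equation}
Take $w=\exp(\ii t\,xx^*)$ with a unit vector $x$. By \eqref{eq:lowrank}, $T(t)=F(wV)$ is a trigonometric polynomial of degree at most one. Thus
$$
\tfrac12\big(T(\pi/2)-T(-\pi/2)\big)=T'(0)=-\ii F(V)\,x^*\Gamma x .
$$
The numerical radius of $\Gamma$ is at least $\|\Gamma\|/2$. So some such $w$, possibly the identity, multiplies $|F|$ by at least $\max(1,\|\Gamma\|/2)$.

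Repeat this step $\ell$ times. After $l$ steps, $B_V$ has changed by rank at most $2l$, and $\Gamma$ by rank at most $4l$. Hence the current $\|\Gamma\|$ is at least the original $s_{4l+1}(\Gamma)$. We obtain a unitary $w$ with $\operatorname{rank}(w-I)\le\ell$ and
\begin{equation}\label{eq:gain}
\log|F(wV)|\ge\log|F(V)|+\tfrac14\sum_{l\le\ell}\log^+s_l(\Gamma)-\ell\log2 .
\end{equation}

Every such $w$ has the form $I+E(u-I)E^*$, where $E$ is an $n\times\ell$ isometry and $u\in\mathrm U(\ell)$. The right-hand side of \eqref{eq:lowrank} is a linear combination of minors of $(w-I)\oplus(w-I)$. By the Cauchy--Binet formula, it is a function of $(E,u)$ to which Lemma~\ref{lem:minors} applies. So if $\mathbf w$ is built from uniformly random $(E,u)$, the left-hand side of \eqref{eq:gain} is at most $\E_{\mathbf w}\log|F(\mathbf wV)|+C\ell\log(\eee n/\ell)$. Now average over $V$. The two logarithms of $|F|$ cancel, because $\mathbf wV$ is again Haar distributed.
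\end{proof}

\subsection{From the gradient to the resolvent}
The next lemma is a dimension-free form of the Hautus observability test.

\begin{lemma}\label{lem:hautus}
For all $L,\delta>0$ there is an integer $K$ with the following property. Let $Y,B$ be square matrices of the same size and of norm at most $L$. If $\|Yx\|+\|(B-\lambda)x\|\ge\delta\|x\|$ for all $x$ and all $\lambda\in\C$, then
$$
\sum_{l<K}\|YB^lx\|^2\ge\|x\|^2/K\qquad\text{for all }x.
$$
\end{lemma}

\begin{proof}
Otherwise choose a counterexample, with a unit vector $x$, for each $K$, and pass to the ultraproduct of the Hilbert spaces. The hypothesis persists there, and $\bigcap_l\ker YB^l$ is a nonzero closed $B$-invariant subspace. The restriction of $B$ to it has an approximate eigenvalue $\lambda$. Since $Y$ vanishes on this subspace, the hypothesis is contradicted.
\end{proof}

\begin{proposition}\label{prop:small}
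Fix $L>1$ and a sequence $\eta_n\to0$. Then
$$
\E\int_{|z|\le L}\big(S_{AB_V}(z,\eta_n)-S_{AB_V}(z,0)\big)\,\dd^2z\longrightarrow0,
$$
uniformly over $n\times n$ matrices with $\|A\|,\|B\|\le L$ and $\|A-\tr A\|_2,\|B-\tr B\|_2\ge1/L$.
\end{proposition}

\begin{proof}
By compactness it suffices to treat sequences that converge in $*$-distribution to non-scalar $\mathsf a,\mathsf b$. The integrand is nonnegative and at most $C+\frac1n\sum\log^-|z-\lambda_l|$, where the $\lambda_l$ are the eigenvalues of $AB_V$. It is therefore bounded in $L^2$ of the disc. So it is enough to show that it tends to $0$ in probability for almost every $z$.

The kernels of $\mathsf a-\lambda$ for distinct $\lambda$ are independent, so their von Neumann dimensions sum to at most $1$. Thus $\mathsf a$ has countably many eigenvalues, and so has $\mathsf b$. Fix $z\ne0$ that is neither a product of two such eigenvalues nor an eigenvalue of one of the matrices $AB$.

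Let $\lambda\in\C$. One of the kernels of $z-\lambda\mathsf a$ and $\mathsf b-\lambda$ is trivial. The other has dimension less than $1-\eps$ for some $\eps>0$. Let $\mathcal E_1,\mathcal E_2$ be the spectral subspaces of $|z-\lambda A|$ and $|B_V-\lambda|$ for an interval $[0,t]$. Given $\eps'>0$, for small $t$ and large $n$, one of them has dimension at most $\eps'n$ and the other at most $(1-\eps)n$.

A uniform unit vector is within $\frac34\sqrt\eps$ of a fixed subspace of dimension at most $(1-\eps)n$ with probability at most $\eee^{-\eps n/C}$. A $\frac14\sqrt\eps$-net of the unit sphere of the smaller subspace has at most $(C/\eps)^{\eps'n}$ points. Hence, for small $\eps'$, the angle between $\mathcal E_1$ and $\mathcal E_2$ is bounded below with probability tending to one. On this event,
$$
\|(z-\lambda A)x\|+\|(B_V-\lambda)x\|\ge\delta(\lambda)\|x\|\qquad\text{for all }x,
$$
with $\delta(\lambda)>0$. Now $z-\lambda A=Y+A(B_V-\lambda)$. Covering the disc $|\lambda|\le L+1$ by finitely many small discs, we see that $Y,B_V$ satisfy the hypothesis of Lemma~\ref{lem:hautus}, with a fixed $\delta$, with probability tending to one.

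It follows that $I=\sum_{l<K}C_lYB_V^l$ with $\|C_l\|\le\sqrt K$. Multiplying by $R$ gives
$$
R=\sum_{l<K}C_lB_V^l+\sum_{l<K}C_lY[B_V^l,R],\qquad\text{where}\quad[B_V,R]=z^{-1}\Gamma B_V .
$$
So $R$ is a bounded matrix plus at most $K^2$ terms of the form (bounded)$\cdot\Gamma\cdot$(bounded). Hence $s_{K^2l+1}(R)\le C(1+s_{l+1}(\Gamma))$ for all $l\ge0$. Let $\tau\in(0,1)$ and $\ell=\lceil\tau n\rceil$. By Lemma~\ref{lem:gradient}, the quantity $\xi=\frac1n\sum_{l\le\ell}\log^+s_l(R)$, restricted to our event, has mean at most $C\tau\log(\eee/\tau)+o(1)$. Here $C$ does not depend on $\tau$. Finally,
$$
S_{AB_V}(z,\eta_n)-S_{AB_V}(z,0)=\frac1{2n}\sum_l\log\big(1+\eta_n^2s_l(R)^2\big)\le\tau+\xi+\eta_n^2\eee^{2\xi/\tau}
$$
for large $n$. Let $n\to\infty$ and then $\tau\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:two}]
By (A1) and (A3), we can cut $M_n$ into two subproducts $AB$ so that $\sum\|\Delta_i\|_2^2$ is bounded below over each. We have $\E\tr A=\prod\tr D_i$, which is bounded away from $0$, and $\E\tr A^*A=\prod\tr D_i^*D_i$. Moreover,
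$$
\tr D_i^*D_i-|\tr D_i|^2=\|\Delta_i\|_2^2-O(\eps_i^2).
$$
The same holds for $B$. By Lemma~\ref{lem:norm}, for every large $L$, both matrices satisfy the hypotheses of Proposition~\ref{prop:small} with probability tending to one. Also $M_n$ has the law of $AB_V$, so the proposition applies conditionally on $A,B$.

The subharmonic functions $S(\cdot,\eta)$ decrease, as $\eta\downarrow0$, to a function $U$. It is finite for large $|z|$, so the convergence holds in $L^1_{\rm loc}$. Choose $\eta_n\to0$ slowly. Propositions~\ref{prop:HJ} and~\ref{prop:small} show that $S_{M_n}(\cdot,0)\to U$ in $L^1_{\rm loc}$, in probability. Taking Laplacians, and using the bound on $\|M_n\|$, proves Theorem~\ref{thm:main}(a), with $U$ the potential of $\nu$.

The proof of Theorem~\ref{thm:two} is the same. Proposition~\ref{prop:HJ} is replaced by Voiculescu's theorem \cite{Voiculescu} that $A_n$ and $V_nB_nV_n^*$ are asymptotically $*$-free. The function $U$ is then, by definition, the potential of the Brown measure.
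\end{proof}

\section{The limiting distribution}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Extension.} On $\cA$ we may replace $\chi$ by the larger function $\chi_0$ in \eqref{eq:ward}--\eqref{eq:strict}. Since $\chi_0$ is continuous on $\cP$, the functions $\nabla\tg$ and $\tg$ extend continuously to $\overline\cA$, and the modified inequalities remain valid there. On $\cS$ we have $\partial_kg=0$. Indeed, either $k>0$ and $\chi=\chi_0$, or $k=0$ and we use the bound $|\partial_kg|\le k\chi_0$ on $\cA$.

\emph{Injectivity.} Suppose that $p,p'\in\cS$ and $Z(p)=Z(p')$. For suitable choices of $\theta,\theta'$ we have $\nabla g=\nabla g'$. By \eqref{eq:ward},
$$
|\nabla g_0-\nabla g_0'|=|\nabla\tg-\nabla\tg'|\le\sqrt{\chi_0\chi_0'}\,|p-p'| .
$$
Lemma~\ref{lem:entropy} forces $\zeta=\zeta'$. Then $(r,b)=(r',b')$, and \eqref{eq:chi0} gives $\nabla\tg-\nabla\tg'=\chi_0(p-p')$. By Lemma~\ref{lem:profile}(iii) and (A3), $a=a'$. Hence $p=p'$.

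\emph{Behaviour at the ends of $\cP$.} As $|p|\to\infty$, we have $\zeta\to0$ modulo $2\pi\ii$, and $\chi_0|p|^2\to1$. By \eqref{eq:ward}, $|\nabla\tg-\nabla\tg'|\le C(|p|^{-1}+|p'|^{-1})$ for large $p,p'\in\overline\cA$. So $\nabla\tg$ converges, and $Z$ tends to some $z_*\ne0$. As $\rho\to\infty$, we have $(r,b)\to(\frac12,0)$ and $\chi_0\sim2\rho$. Applying \eqref{eq:ward} with a fixed $p'$ gives
\begin{equation}\label{eq:ends}
\log|Z|=\rho\cos\psi+O(\sqrt\rho),\qquad p\in\overline\cA,\quad\rho\to\infty .
\end{equation}

\emph{The limit $\eta\downarrow0$.} Let $(z_l,\eta_l)\to(z,0)$ with $z\in\C'$, and put $p_l=\Phi^{-1}(z_l,\eta_l)$. By convexity of the exponential, the denominator in \eqref{eq:Phi} is at least $1$ for every real $d$. Its values at $d$ and $-d$ have product $1+\sinh^2d\sin^2\psi=1+\eta_l^2/|z_l|^2$. So it tends to $1$, and $Z(p_l)\to z$.

Since $z\ne z_*$, the sequence $p_l$ is bounded. Suppose that $\rho\to\infty$ along a subsequence. Then $\cos\psi\to0$ by \eqref{eq:ends}, so $p_l\to(0,0,\frac12)$, where $\chi$ is finite. Hence $d\to\infty$ and $\eta_l/|z_l|\to\infty$, a contradiction. All limit points of $p_l$ therefore lie in $\overline\cA$. They are not in $\cA$, because $\eta_l\to0$. By injectivity, $p_l$ converges to the unique $p(z)\in\cS$ with $Z(p(z))=z$.

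This holds for every such sequence. So $p(z)$ is continuous, and $\Phi^{-1}(z,\eta)\to p(z)$ locally uniformly on $\C'$. By \eqref{eq:solution}, $S(\cdot,\eta)\to U$ in $C^1_{\rm loc}(\C')$, and \eqref{eq:G} and \eqref{eq:U} follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Consider a point with $k>0$ and $\chi=\chi_0$. By \eqref{eq:ward}, $\|\nabla^2\tg\|\le\chi_0$. By Lemma~\ref{lem:entropy} and $h(\rho)<1$, a null vector of $\nabla^2g$ must be a multiple of $e_\psi$, and then $\nabla^2\tg\,e_\psi=\chi_0e_\psi$. But letting $p'\to p$ in \eqref{eq:strict}, with $(r,b)$ fixed, gives $e_\psi\cdot\nabla^2\tg\,e_\psi<\chi_0$. So $\nabla^2g$ is invertible.

In particular, $\partial_kg$ has a nonzero gradient, so the point belongs to $\cS$. Near it, the equation $-\nabla g(p)=(\log y,\phi,0)$ defines $p$ as an analytic function of $z=y\eee^{\ii\phi}$. By \eqref{eq:G}, $y\partial_yU=a+\frac12$ and $\partial_\phi U=b$. So the density of $\nu$ is
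\begin{equation}\label{eq:density2}
\frac{y\,\partial_ya+\partial_\phi b}{2\pi y^2},
\end{equation}
which is \eqref{eq:density}.

It remains to show that the density does not vanish. Put $\Lambda_1=\Lambda(\nabla^2\tg)$ and $\Lambda_0=\Lambda(-\nabla^2g_0)$. By Cramer's rule, the bracket in \eqref{eq:density} equals $\det(\Lambda_1-\Lambda_0)/\det\nabla^2g$. Lemma~\ref{lem:profile}(iv) gives $0\le\Lambda_1\le2\chi I_2$. Lemma~\ref{lem:entropy} gives
$$
\Tr\Lambda_0=2\chi,\qquad\det\Lambda_0=\chi^2-|\nabla^2g_0\,e_3|^2<0,
$$
because $e_3=(0,0,1)$ is not parallel to $e_\psi$. So $\Lambda_0$ has one eigenvalue below $0$ and one above $2\chi$. Thus $\Lambda_1-\Lambda_0$ is indefinite, and its determinant is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $z\to0$. Then $\rho\to\infty$ at $p(z)$, since $\log|Z|$ is bounded on each part of $\overline\cA$ where $\rho$ is bounded. The points $p(z)$ cannot accumulate at a point with $k>0$, because there $\chi$ is finite while $\chi_0\to\infty$. By \eqref{eq:ends}, $\cos\psi\to-1$, that is, $\alpha\to0$. The mass of a small disc centred at $0$ is the mean of $\Re\alpha$ over its boundary. Hence $\nu(\{0\})=0$.

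Since $\nabla U$ is continuous, Green's formula shows that discs of radius $t$ have mass $o(t)$, uniformly on compact subsets of $\C'$. So rectifiable curves have no mass in $\C'$.

On $\C'\setminus\overline\Omega$ we have $k(z)=0$. So $z\mapsto\alpha$ is continuous and injective there, and its image $O$ is open by invariance of domain. Let $\alpha\in O$. Since $(\alpha,0)\in\overline\cA$ and $\chi$ is nonincreasing in $k$, we have $\chi(\alpha,k)\le\chi_0(\alpha,0)$ for all $k>0$. By \eqref{eq:ward}, $\nabla\tg(\cdot,k)\to\nabla\tg(\cdot,0)$ locally uniformly on $O$. By Lemma~\ref{lem:profile}(iv),
$$
\int_0^1\big|(\partial_a^2+\partial_b^2)\tg(\alpha,k)\big|\,\frac{\dd k}k\le\chi_0(\alpha,0).
$$
So on each compact subset of $O$, this Laplacian tends to $0$ in $L^1$ along a sequence $k\downarrow0$. Hence $\partial_\alpha\tg(\cdot,0)$ is holomorphic on $O$. By \eqref{eq:outside}, so is $Z$, and so is its inverse $zG(z)$. Thus $\nu$ vanishes on $\C'\setminus\overline\Omega$.
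\end{proof}

\section{Products related to free probability}\label{sec:examples}

\subsection{Planar versions of \texorpdfstring{$\boxtimes$}{boxtimes}-infinitely divisible laws}
Let all $D_i$ equal one positive semidefinite matrix of bounded norm, with empirical eigenvalue distribution $\pi_n$. Suppose that $c\to\infty$ and
\begin{equation}\label{eq:array}
c\int(x-1)\,\pi_n(\dd x)\to\lambda\in\R,\qquad c\,(x-1)^2\pi_n(\dd x)\to\varpi\ne0\quad\text{weakly}.
\end{equation}
Let $\nu_\boxtimes$ be the $\boxtimes$-infinitely divisible law on $[0,\infty)$ with $S$-transform
\begin{equation}\label{eq:Stransform}
\exp\Big(-\lambda-\int\frac{t}{1-t(x-1)}\,\varpi(\dd x)\Big).
\end{equation}
This is the representation recalled in \cite[Section~5.1]{JKM2}, after the change of variable $x\mapsto1/x$ in the L\'evy measure. The normal law corresponds to a point mass $\varpi$ at $1$, and the Poisson laws to point masses elsewhere.

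\begin{theorem}\label{thm:ID}
Under \eqref{eq:array}, Theorem~\ref{thm:main} applies with
\begin{equation}\label{eq:LK}
\tg=-\lambda\Re m+\int\frac{\frac12\log\big(|1-m(x-1)|^2+k^2(x-1)^2\big)+(x-1)\Re m}{(x-1)^2}\,\varpi(\dd x),
\end{equation}
where the integrand equals $\frac12(k^2-\Re m^2)$ at $x=1$. We have $\int z^l\,\nu(\dd z)=\int x^l\,\nu_\boxtimes(\dd x)$ for every integer $l\ge1$. Nevertheless, $\nu$ gives no mass to the real line, apart from at most one atom.
\end{theorem}

\begin{proof}
Conditions (A1) and (A3) are immediate. Condition (A2) holds because the integrand in \eqref{eq:LK} is continuous. Near $\alpha=1$, $k=0$, the function $\chi$ is bounded while $\chi_0\to\infty$. So $(\alpha,0)\in\cS$ for $\alpha$ in a punctured neighbourhood of $1$. By \eqref{eq:G} and \eqref{eq:outside}, the moment sequence of $\nu$ has $S$-transform $\exp(2\partial_\alpha\tg)$, evaluated at $m=t$, $k=0$. This is \eqref{eq:Stransform}. The last claim is Theorem~\ref{thm:main}(d).
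\end{proof}

\subsection{Rank-one perturbations of the identity}
We return to the matrices behind \eqref{eq:mean}. Put $\sigma=(1+\mu)/(1-\mu)$, $h=\rho/\sinh\rho$, $f=\rho\coth\rho$ and $X=f-h\cos\theta$. In this subsection primes denote derivatives in $\rho$.

\begin{theorem}\label{thm:poisson}
Let $\mu\in\R\setminus\{\pm1\}$ and $c/n\to\gamma\in(0,\infty)$. Let $u_1,\dots,u_c$ be independent uniform unit vectors in $\C^n$. The empirical eigenvalue distribution of $\prod_i(I+(\mu-1)u_iu_i^*)$ converges weakly, in probability, to a measure $\nu$. It consists of an atom of mass $\max(1-\gamma,0)$ at $1$ and a density on the set $\Omega$ parametrized bijectively by
$$
z=\exp\big(-\sigma X+\ii(\theta-h\sin\theta)\big),\qquad\rho>0,\quad\theta\in\R/2\pi\mathbb Z,\quad\Big|\gamma-f+\frac{1-\sigma^2}2X\Big|<|\sigma|\rho .
$$
On $\Omega$ it has the following
\begin{align*}
&\text{Cauchy transform:}& &zG(z)=\frac12+\frac{1-\sigma^2}{4\sigma}+\frac{\gamma-f}{2\sigma X}-\ii\,\frac{h\sin\theta}{2X},\\
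&\text{Lebesgue density:}& &\frac1{4\pi|z|^2X}\left(\frac{\gamma-f}{\sigma^2X}+\frac{\sigma^{-2}f'(1-h\cos\theta)+h(f'\cos\theta-h')}{f'+hh'-(h'+hf')\cos\theta}\right).
\end{align*}
\end{theorem}

\begin{proof}
Conditions (A1)--(A3) hold. Up to a constant, $\tg=\frac\gamma2\log\big((a+\frac\sigma2)^2+b^2+k^2\big)$. Hence
\begin{equation}\label{eq:poisson}
\chi=\frac{\gamma}{r^2+b^2+\sigma a+\sigma^2/4},\qquad\log Z=(\chi_0-\chi)(a+\ii b)+\ii(\theta-\chi_0b)-\frac{\sigma\chi}2 .
\end{equation}
From \eqref{eq:g0} we get
$$
\chi_0=2X,\qquad r=\frac{\rho}{2X},\qquad b=\frac{h\sin\theta}{2X},\qquad r^2+b^2=\frac f{2X}-\frac14 .
$$
The equation $\chi=\chi_0$ is thus solved by $a=\frac{1-\sigma^2}{4\sigma}+\frac{\gamma-f}{2\sigma X}$, and $k>0$ means $|a|<r$. This gives $\Omega$ and $G$.

Put $\phi=\theta-h\sin\theta$. The Jacobian of $(\rho,\theta)\mapsto(X,\phi)$ is $J=f'+hh'-(h'+hf')\cos\theta$. It is positive, since it equals $(f'\mp h')(1\mp h)>0$ at $\cos\theta=\pm1$. So $\partial_X\rho=(1-h\cos\theta)/J$ and $\partial_\phi\theta=(f'-h'\cos\theta)/J$. Inserting $y\partial_y=-\sigma^{-1}\partial_X$ and $b=(\theta-\phi)/(2X)$ into \eqref{eq:density2} gives the density.

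The boundary of the parameter set lies in the zero set of a nonzero real-analytic function. So $\partial\Omega$ is covered by countably many points and rectifiable arcs. By Theorem~\ref{thm:main}(d), only the atom remains to be found.

As $p\to\infty$, we have $\chi/\chi_0\to\gamma$, and \eqref{eq:poisson} gives $\log Z=(1-\gamma)(a+\ii b)/|p|^2+o(1/|p|)$. If $\gamma>1$, then $\cA$ is bounded and there is no atom. If $\gamma<1$, all large points of $\cS$ have $k=0$, and $(z-1)G(z)\to1-\gamma$ as $z\to1$. If $\gamma=1$, the same expansion gives $(z-1)G(z)\to0$.
\end{proof}

\subsection{Gaussian and unipotent factors}
Assume (A1) and $\max_i\|\Delta_i\|\to0$. Suppose that $\sum\tr\Delta_i\to\lambda_1$, $\sum\tr\Delta_i^2\to\lambda_2$ and $\sum\|\Delta_i\|_2^2\to s$, with $s+\Re\lambda_2>0$. Then (A3) holds, and a Taylor expansion gives the third row of Table~\ref{tab}. The surface $\chi=\chi_0$ is $2X=s$.

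For $\lambda_1=\lambda_2=0$ we get $Z=\eee^{sa+\ii\theta}$ on this surface. If $\rho(\theta)$ solves $2X=s$, then \eqref{eq:density2} becomes
$$
\frac1{2\pi s|z|^2}\Big(1+\frac{\dd}{\dd\theta}\big(h(\rho(\theta))\sin\theta\big)\Big)
\qquad\text{on}\qquad
\mathcal B_s=\Big\{z:\ \frac{|z-1|^2\log|z|^2}{|z|^2-1}<s\Big\}.
$$
This is the density found in \cite{DHK} on the lima bean domain.

Finally, take $c\sim\gamma n$ transvections $D_i=I+t\,e_1e_2^*$, with fixed $t>0$. Then $\det W_i=1+t^2k^2$, which gives the last row of the table. At $k=0$ we have $\chi=\gamma t^2$ and $Z=\alpha/(\alpha-1)$, and $\chi_0$ is the function that defines $\mathcal B_s$. By Theorem~\ref{thm:main}, the support of $\nu$ is the closure of $\mathcal B_{\gamma t^2}$. So the eigenvalues fill a two-dimensional region, although every factor is unipotent and $\E\det(x-M_n)=(x-1)^n$.

\appendix
\section{Polynomials in minors}

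\begin{lemma}\label{lem:minors}
Let $E$ be a uniformly distributed complex $n\times\ell$ isometry and $u$ an independent Haar element of $\mathrm U(\ell)$. Let $F\not\equiv0$ be a linear combination of products of two minors of $E$, two minors of $\bar E$ and two minors of $u$. Minors of every size, including the empty one, are allowed. Then, with an absolute constant $C$,
$$
\log\sup|F|\le\E\log|F|+C\ell\log(\eee n/\ell).
$$
\end{lemma}

\begin{proof}
These functions form a space of dimension $N\le\binom{n+\ell}{\ell}^6$. It is invariant under the transitive left action of $\mathrm U(n)\times\mathrm U(\ell)$. So the squared moduli of an orthonormal basis sum to the constant $N$, and $\sup|F|^2\le N\,\E|F|^2$. With $\kappa=1/10$, this implies $\sup|F|^\kappa\le N\,\E|F|^\kappa$. It remains to prove that
\begin{equation}\label{eq:reverse}
\E|F|^\kappa\le C^{2\ell}\exp(\kappa\,\E\log|F|).
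\end{equation}
Expose the $2\ell$ columns of $E$ and $u$ one at a time. It suffices to show that each martingale difference $\xi$ of $\log|F|$ satisfies $\E\,\eee^{\kappa\xi}\le C$, given the earlier columns. We treat a column $v$ of $E$; the columns of $u$ are handled in the same way.

Given the earlier columns, $v$ is uniform on the unit sphere of their orthogonal complement. Write an independent copy as $v\cos t+w\sin t$. Here $w$ is a uniform unit tangent vector at $v$, and $t$ is independent of $(v,w)$. Define $\Xi$ by $\ii\Xi v=w$ and $\ii\Xi w=-v$, and by $\Xi=0$ on the orthogonal complement of $v$ and $w$. Since $\Re\langle v,w\rangle=0$, the matrix $\Xi$ is Hermitian. Its nonzero eigenvalues are simple and belong to $\{\pm1\}$. The matrix $\eee^{\ii s\Xi}$ rotates the real frame $(v,w)$ through the angle $s$.

The isometry $E'=\eee^{\ii t\Xi}E$ has the same conditional law as $E$ and is independent of $v$. Hence $\xi$ is the conditional mean of $\log|F(E,u)/F(E',u)|$ given $v$, and Jensen's inequality yields
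$$
\E\,\eee^{\kappa\xi}\le\E\,|F(E,u)/F(E',u)|^\kappa .
$$
Rotating the frame $(v,w)$ preserves both its law and $\Xi$. So the law of $(E,\Xi,t)$ is unchanged by $E\mapsto\eee^{\ii s\Xi}E$. Averaging over $s$, the last expectation is at most the mean of
$$
\frac1{2\pi}\int_0^{2\pi}\Big(\frac{\max|T|}{|T(s)|}\Big)^\kappa\dd s,\qquad T(s)=F(\eee^{\ii s\Xi}E,u).
$$
Almost surely $T$ is a nonzero trigonometric polynomial of degree at most $4$. So $|T(s)|/\max|T|$ is bounded below by a product of at most $8$ factors $|\eee^{\ii s}-x_l|/(1+|x_l|)$, with $x_l\in\C$. Since $8\kappa<1$, H\"older's inequality bounds the integral by an absolute constant. This proves \eqref{eq:reverse}.
\end{proof}

\end{document}
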